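# Bounded or Exponential: The Sample Complexity of Recovering a Deep Linear Generative Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much labeled samples reveal about the layers of the backward generative network of Yang and Honorio, a linear network with Gaussian noise at every layer. Each layer is one of $m$ known matrices, the width is fixed, and the depth $d$ grows. For randomly drawn dictionaries, we compute the mutual information per layer and the fraction of recoverable layers in terms of the Lyapunov exponents.

Exact recovery has a sharp threshold $\kappa$, the sum of the pairwise gaps between the positive exponents. If $\log m<\kappa$, the sample complexity is bounded independently of the depth, and fewer samples than the width recover all but a bounded number of layers. If $\log m>\kappa$, the sample complexity is $e^{\Theta(d)}$. For a fixed dictionary with distinct positive exponents, we show that the information per layer is the Furstenberg entropy.

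## 1 Introduction

**Motivation.** Yang and Honorio (2020) introduced a network that generates the input from the label, adding Gaussian noise at each layer. They proved that $\Omega(dr\log r+p)$ samples are needed to recover it exactly, where $p$ is the width and each of the $d$ layers is an unknown permutation of $r$ coordinates. Their argument is that the class has entropy linear in $d$, while each sample carries a bounded amount of information.

In their class, the data depend on the permutations only through their product, so reliable exact recovery is impossible at every sample size. This is a special feature of the class. The noise of each layer passes through all later layers, so the covariance of the data typically depends on the individual factors. We therefore ask: *how many layers can a few samples reveal, and does the cost of recovering a typical class really grow linearly with the depth?*

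**Contribution.** Away from the critical cases, the cost is never linear. It is either bounded or exponential, and we locate the threshold exactly.

For example, take width $3$, and let each layer be one of $m$ known matrices, drawn independently for each layer with $N(0,4)$ entries.

- If $m\le 3$, one sample recovers all but a bounded number of layers, at any depth.
- If $4\le m\le 7$, two samples do so, while one sample recovers only $o(d)$ layers, counted from the data end.
- If $m\ge 8$, every subexponential number of samples recovers only $o(d)$ layers, counted in the same way.

## 2 Preliminaries

### 2.1 The backward generative network

The label $y$ is uniform on $\{-1,+1\}$, and

$$z_0=yw_0+\sigma\xi_0,\qquad z_k=W_kz_{k-1}+\sigma\xi_k\quad(1\le k\le d),\qquad x=z_d,$$

where the $\xi_k\sim N(0,I_p)$ are independent. The dataset $S$ consists of $n$ independent copies of $(x,y)$. We rescale so that $\sigma=1$.

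The vector $yx$ is independent of $y$. Hence $S$ carries the same information as the $p\times n$ matrix $X$ with columns $y_ix_i$. We have $X=Z_d$, where

$$Z_0=w_0\mathbf 1^\top+\Xi_0,\qquad Z_k=W_kZ_{k-1}+\Xi_k,$$

and the $\Xi_k$ are independent standard Gaussian matrices. Put $P_k=W_k\cdots W_1$. The columns of $Z_k$ are i.i.d. $N(\mu_k,\Sigma_k)$, with

$$\mu_k=P_kw_0,\qquad \Sigma_0=I,\qquad \Sigma_k=I+W_k\Sigma_{k-1}W_k^\top .$$

Since $\Sigma_k\succeq P_kP_k^\top$, we have $|\Sigma_k^{-1/2}\mu_k|\le|w_0|$.

### 2.2 Hypothesis classes and decoders

Fix $p,m\ge2$ and a finite set $\mathcal G^{(0)}\subset\mathbb R^p$. Layer $k$ has a dictionary $\mathcal G^{(k)}=(A_{k,1},\dots,A_{k,m})$, and the class is the product $\mathcal G=\mathcal G^{(0)}\times\dots\times\mathcal G^{(d)}$.

Nature draws $a=(a_0,\dots,a_d)$ uniformly from $\mathcal G^{(0)}\times[m]^d$ and sets $w_0=a_0$ and $W_k=A_{k,a_k}$. A decoder sees $S$ and $\mathcal G$. Probabilities are taken over $\mathcal G$, $a$ and $S$.

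**Restriction A1.** The dictionaries are i.i.d. over $k$, their matrices are invertible, and $\mathbb E\log^+\|A_{k,j}^{\pm1}\|<\infty$. A deterministic dictionary is allowed.

Under A1, the $W_k$ are i.i.d. They have Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_p$, where $\lambda_i=\lim_k k^{-1}\log s_i(P_k)$ and $s_i(\cdot)$ is the $i$-th largest singular value.

**Restriction A2.** The matrices in a dictionary are independent and have bounded densities.

**Restriction A3.** No Lyapunov exponent is zero.

Restriction A2 holds for an arbitrarily small Gaussian perturbation of any fixed dictionary. If all matrices are multiplied by a common gain, A3 fails for at most $p$ values of the gain.

## 3 Information-Theoretic Limits of Recovery

### 3.1 Notation

Let $h=\log m$, let $q$ be the number of positive exponents, and write $t^+=\max(t,0)$. For $s\in[0,1]$, define

$$\kappa_n=\sum_{\substack{1\le i<j\le q\\ i\le n}}(\lambda_i-\lambda_j),\qquad 
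F_n(s)=\sum_{\substack{1\le i<j\le p\\ i\le n}}\Big[\big(s\lambda_i+(1-s)\lambda_j\big)^+-\lambda_j^+\Big],$$

$$\Phi_n(s)=hs-F_n(s),\qquad \phi_n=\max_{0\le s\le1}\Phi_n(s).$$

The function $\Phi_n$ is concave and vanishes at $0$. Under A3, its slope there is $h-\kappa_n$, so $\phi_n>0$ exactly when $h>\kappa_n$. Let $[s_-,s_+]$ be its set of maximizers, which is a single point for all but finitely many $h$.

All these quantities are constant for $n\ge q$, and $\kappa_n=\kappa_p$ already for $n\ge q-1$.

### 3.2 Main Theorems

**Theorem 3.1 (Mutual information and recoverable depth).** *Assume A1–A3. Let $n$ be fixed, or let $p\le n\le e^{o(d)}$. Then, as $d\to\infty$,*

$$\frac1d\,\mathbb I(a;S\mid\mathcal G)\to h-\phi_n .$$

*The best probability of recovering all layers $k>sd$ tends to $1$ if $s>s_+$, and to $0$ if $s<s_-$.*

Let $n^*(d,\delta)$ be the least $n$ for which some decoder returns $a$ with probability at least $1-\delta$.

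**Theorem 3.2 (Sample complexity of exact recovery).** *Assume A1–A3, and fix $\delta\in(0,1)$.*

*(a) If $h<\kappa_p$, then $\sup_d n^*(d,\delta)<\infty$.*

*(b) If $h>\kappa_p$, then*

$$0<\frac{4\phi_p}{p(p+3)}\le\liminf_{d\to\infty}\frac{\log n^*(d,\delta)}d\le\limsup_{d\to\infty}\frac{\log n^*(d,\delta)}d<\infty .$$

*The lower bound does not require A2.*

**Theorem 3.3 (Recovery from fewer samples than the width).** *Assume A1–A3 and $h<\kappa_n$. For every $\delta>0$ there is an $\ell_0$ such that, at every depth, $n$ samples recover all layers $k>\ell_0$ with probability at least $1-\delta$.*

**Remark 1.** If $\lambda_p>0$, then $F_n(s)=\kappa_ns$, and the information per layer is $\min(h,\kappa_n)$. Recovery is then all or nothing, since $s_\pm=0$ when $h<\kappa_n$ and $s_\pm=1$ when $h>\kappa_n$.

Mixed signs give intermediate fractions. For example, if $p=2$, $\lambda_1>0>\lambda_2$ and $h<\lambda_1-\lambda_2$, the recoverable fraction is $\lambda_1/(\lambda_1-\lambda_2)$.

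The last theorem needs no randomness in the class. Suppose every layer uses the same dictionary $(A_1,\dots,A_m)$, and the exponents are distinct. Let $\nu$ be the Furstenberg measure, that is, the law of the limiting flag of left singular vectors of $W_1W_2\cdots W_k$. The *Furstenberg entropy* is

$$h_F=\frac1m\sum_{j=1}^m\mathbb{KL}(A_j\nu\,\|\,\nu).$$

**Theorem 3.4 (A fixed dictionary).** *Suppose every layer uses the same dictionary of invertible matrices, with $\lambda_1>\dots>\lambda_p>0$. If $p-1\le n\le e^{o(d)}$, then $\mathbb I(a;S)/d\to h_F$.*

**Remark 2.** Let $U_1,\dots,U_m\in SL_2(\mathbb R)$ have algebraic entries and freely generate a semigroup. Suppose the group they generate is unbounded and preserves no finite set of lines, and let $\chi$ be their top exponent. Hochman and Solomyak (2017, Theorems 1.1 and 3.4) show that

$$\dim\nu=\frac{h_F}{2\chi}=\min\Big(1,\frac h{2\chi}\Big).$$

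So for the dictionary $A_j=gU_j$ with $\log g>\chi$, Theorem 3.4 gives $\mathbb I(a;S)/d\to\min(h,\lambda_1-\lambda_2)$, already from one sample. This agrees with the formula for random dictionaries.

### 3.3 Gaussian dictionaries

For i.i.d. $N(0,\tau^2)$ entries, Newman (1986) computed

$$\lambda_i=\tfrac12\log(2\tau^2)+\tfrac12\psi\big(\tfrac{p-i+1}2\big),$$

where $\psi$ is the digamma function. For $p=3$ and $\tau=2$, all exponents are positive, with $\lambda_1-\lambda_2=1-\log2$ and $\lambda_2-\lambda_3=\log 2$. Thus $e^{\kappa_1}=e^2/2\approx3.69$ and $e^{\kappa_2}=e^2\approx7.39$. This gives the example in the introduction.

For $\tau^2=g^2/p$ with fixed $g>1$, a Riemann sum gives

$$\lim_{p\to\infty}\kappa_p/p^2=\tfrac14\big(1-g^{-4}-4g^{-2}\log g\big)>0 .$$

So at large width, even $m=p!$ choices per layer lie in the bounded regime, provided A3 holds. For $g\le1$, all exponents are negative, and $m=2$ already lies in the exponential regime.

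### 3.4 Proof Sketch

Let $\mathcal L_b$ be the likelihood of the hypothesis $b$, let $\pi$ be the posterior, and put

$$\Theta=\sum_b\mathcal L_b/\mathcal L_a=1/\pi(a\mid S).$$

The *level* of $b$ is the largest $k\ge1$ with $b_k\ne a_k$, or $0$ if there is none. There are about $e^{h\ell}$ hypotheses of level $\ell$.

Pull the data back to layer $\ell$. The signal then fills an ellipsoid with axes $e^{\ell\lambda_i^+}$, and the later noise blurs it in the contracting directions. We show that $n$ samples distinguish about $e^{dF_n(\ell/d)}$ orientations of this ellipsoid. So level $\ell$ contributes about $e^{d\Phi_n(\ell/d)}$ to $\Theta$.

To make this precise, let $\Lambda=\operatorname{diag}(\lambda_i)$. Fix $0<\epsilon\le\frac12\min_i|\lambda_i|$ and $K\ge1$, and put $K_k=Ke^{\epsilon k}$. Call a hypothesis *regular* if there are *frames* $R_0,\dots,R_d$ such that its layers satisfy

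$$W_k=R_ke^{\Lambda}R_{k-1}^{-1},\qquad \|R_k^{\pm1}\|\le K_k .$$

Let $\Theta_\ell$ be the part of $\Theta$ coming from regular hypotheses of level $\ell$.

**Lemma 3.5 (Many competitors).** *Assume A1 and A3, and fix $n$ and $\eta>0$. Then $P(\log\Theta\ge(\phi_n-\eta)d)\to1$ as $d\to\infty$.*

**Lemma 3.6 (Few competitors at each level).** *Assume A1–A3. There is an event $\mathcal E$, whose probability tends to $1$ as $K\to\infty$ uniformly in $d$ and $n$, such that for $0\le\ell\le d$,*

$$\mathbb E\big[1_{\mathcal E}\min(1,\Theta_\ell)\big]\le C_\epsilon K_\ell^{C}e^{(h-\kappa_n)\ell},\qquad 
\mathbb E\big[1_{\mathcal E}\Theta_\ell\big]\le C_\epsilon K_d^{C}e^{d\Phi_n(\ell/d)} .$$

*The constants do not depend on $K,d,\ell,n$, and $C$ does not depend on $\epsilon$.*

The first bound loses a power of $K_\ell$ rather than $K_d$. This is what makes Theorem 3.3 independent of the depth.

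**Lemma 3.7 (Saturation after $p$ samples).** *Let $n\ge p$, and let $S_p$ be the first $p$ samples. With probability at least $1-\delta$,*

$$\pi(a\mid S)\le C_\delta\, n^{p(p+3)/4}\,\pi(a\mid S_p),$$

*where $C_\delta$ does not depend on $n$, $d$ or the dictionaries of the layers.*

## 4 Comparison with Existing Results

The closest work is (Yang and Honorio, 2020), whose generative process and product form of the class we keep. Their bound of $2/\sigma^2$ nats per sample uses weights of norm one and a covariance shared by all hypotheses. By Theorem 3.1, a single sample can carry order $d$ nats once the layers expand. For contracting layers, Theorem 3.2 gives an exponential lower bound in place of a linear one. We know of no earlier upper bound for recovering the layers in this model.

Other lower bounds for deep networks address different targets. Golestaneh, Taheri and Lederer (2024) study prediction error, and Matzberger and Prochno (2026) study recovery of the input when the weights are known.

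Sums of Lyapunov gaps are classical upper bounds for the Furstenberg entropy; see (Furstenberg, 1963) and (Ledrappier and Lessa, 2023, Theorem 1.1). Those results concern the exact limiting flag. Our results concern finitely many noisy samples at finite depth, and they identify what each additional sample contributes.

Several ideas in the proofs come from elsewhere:

- Using fresh randomness at the place where two words separate is standard for tree codes and for randomly perturbed self-affine sets (Jordan, Pollicott and Simon, 2007).
- Summing the posterior by levels follows the analysis of hierarchical codes (Merhav, Guo and Shamai, 2010).
- Comparing the truth with a posterior sample is the Nishimori argument (Zdeborová and Krzakala, 2016).
- Counting orientations by volume is in the spirit of noncoherent communication (Zheng and Tse, 2002).
- Lemma 3.7 adapts the usual bound of $\frac12\log n$ nats per parameter (Clarke and Barron, 1990).

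Our recovery guarantees are averages over the class, and we do not claim that the decoder is efficient. We leave open the critical case $h=\kappa_p$, zero exponents, and the exact exponent in Theorem 3.2(b).

## A Detailed Proofs

Constants $C,c>0$ may change from line to line. They depend only on $\mathcal G^{(0)}$ and the law of the dictionaries. In Lemmas A.3 and 3.5, they may also depend on $n$. Frames are chosen as measurable functions of the layers concerned. We write $\bar n=\min(n,q)$ and $\Lambda^+=\operatorname{diag}(\lambda_i^+)$.

We use two elementary facts.

**(F1)** Let $Y$ have $k$ columns and top $k\times k$ block $Y_0$, and let $\alpha_1\ge\alpha_2\ge\dots>0$. Then $s_i(\operatorname{diag}(\alpha)Y)\ge\alpha_is_k(Y_0)$ for $i\le k$. To see this, keep only the first $i$ rows.

**(F2)** Let a $k\times k$ matrix have independent Gaussian columns, with arbitrary means and covariances $\succeq\tau^2I$. Then $P(s_k\le\eta)\le C\eta/\tau$. Indeed, on this event some column lies within $\sqrt k\,\eta$ of the span of the others.

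### A.1 Regular networks

Extend the true network to an infinite i.i.d. sequence of layers.

**Lemma A.1.** *Almost surely there is an invertible $R_0$ such that $R_k=P_kR_0e^{-k\Lambda}$ satisfies $\log\|R_k^{\pm1}\|=o(k)$. Hence $P(a\text{ is regular})\to1$ as $K\to\infty$, uniformly in $d$.*

*Proof.* The theorem of Oseledets (1968) gives a basis $v_1,\dots,v_p$ with $k^{-1}\log|P_kv_i|\to\lambda_i$. It also gives $k^{-1}\log|\det P_k|\to\sum_i\lambda_i$. Take the $v_i$ as the columns of $R_0$. Then the columns and the determinant of $R_k$ have size $e^{o(k)}$, and Cramer's rule bounds the inverse. ∎

**Lemma A.2.** *Suppose the layers $1,\dots,k$ are regular. The entries of $e^{-k\Lambda^+}R_k^{-1}Z_k$ have means and standard deviations at most $CK_k$ in absolute value. Each column has covariance $\succeq K_k^{-2}I$, and its first $q$ coordinates have covariance $\succeq K^{-2}I$. In particular,*

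$$\big|\log\det\Sigma_k-2k\operatorname{tr}\Lambda^+\big|\le C\log(2K_k).$$

*Proof.* We have

$$R_k^{-1}Z_k=e^{k\Lambda}R_0^{-1}w_0\mathbf 1^\top+\sum_{i=0}^ke^{(k-i)\Lambda}R_i^{-1}\Xi_i .$$

Summing a geometric series in each row gives the upper bounds. The terms $i=0$ and $i=k$ give the lower bounds. ∎

For $0\le\ell\le d$, put

$$\alpha_i=e^{\ell\lambda_i^+},\qquad \beta_j=e^{(d-\ell)(\epsilon-\lambda_j)^+},\qquad E=\operatorname{diag}(\alpha_1,\dots,\alpha_p),\qquad D=\operatorname{diag}(\beta_1,\dots,\beta_p).$$

Thus $\alpha_i=1$ for $i>q$, and $\beta_j=1$ for $j\le q$. We also set $\alpha_i=1$ for $i>p$.

Let $R_0,\dots,R_d$ be the frames of a regular hypothesis. If $X$ is generated by any hypothesis with the same layers above $\ell$, then

$$e^{-(d-\ell)\Lambda}R_d^{-1}X=R_\ell^{-1}Z_\ell+\sum_{k=\ell+1}^de^{-(k-\ell)\Lambda}R_k^{-1}\Xi_k. \tag{1}$$

The last sum has the form $DN$, where $N$ has centered Gaussian entries with standard deviations at most $CK_\ell$. This follows by summing a geometric series in each row, and it remains true if the term $k=\ell$ is added.

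### A.2 Volume estimates

Define subsets of $\mathbb R^{p\times n}$ by

$$\mathcal T(M)=\{MEG+DN:\ \|G\|,\|N\|\le1\},\qquad \mathcal U=\bigcup_{\|M\|\le1}\mathcal T(M),$$

where $M$ is $p\times p$. Put $v=(\det E\det D)^n$ and

$$\Gamma=\prod_{i\le\bar n}\ \prod_{i<j\le q}\frac{\alpha_i}{\alpha_j}\ \cdot\ \prod_{i\le\bar n}\ \prod_{q<j\le p}\max\Big(1,\frac{\alpha_i}{\beta_j}\Big).$$

From the definitions,

$$\kappa_n\ell\le\log\Gamma\le C\ell,\qquad |\log\Gamma-dF_n(\ell/d)|\le C\epsilon d. \tag{2}$$

Comparing the exponents of each $\alpha_i$ gives

$$v\Gamma=\prod_{i\le\bar n}\alpha_i^{\,n+q-2i+1}\prod_{q<j\le p}\ \prod_{i\le n}\max(\alpha_i,\beta_j). \tag{3}$$

**Lemma A.3.**

*(a) $\operatorname{vol}\mathcal T(M)\le C(1+\|M\|)^{pn}v$.*

*(b) $\operatorname{vol}\mathcal U\le Cv\Gamma$.*

*(c) Let $1\le n\le q$ and $L\ge1$. Let $U_1\in\mathbb R^{q\times n}$ satisfy $s_i(U_1)\ge\alpha_i/L$ for $i\le n$. Then the set*

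$$\mathcal M=\Big\{M:\ \|M\|\le L,\ \ \tbinom{U_1}{0}\in L\,\mathcal T(M)\Big\}$$

*has Lebesgue measure at most $CL^C/\Gamma$.*

*Proof.* (a) Each column of a matrix in $\mathcal T(M)$ lies in the image of the unit ball under $\sqrt2\,(ME^2M^\top+D^2)^{1/2}$. Since $D,E\succeq I$,

$$\det(ME^2M^\top+D^2)=\det D^2\,\det(I+EM^\top D^{-2}ME)\le(1+\|M\|^2)^p\det D^2\det E^2 .$$

(b) Every $Y\in\mathcal U$ has the form $Z+DN$, with $s_i(Z)\le\alpha_i$ and $\|N\|\le1$. Let $E_n=\operatorname{diag}(\alpha_1,\dots,\alpha_n)$, and let $V\in O(n)$ be a right singular basis of $Z$. Then $\|ZVE_n^{-1}\|\le1$.

Let $B$ be skew-symmetric, with $|B_{ki}|\le\alpha_i/(n\alpha_k)$ for $k<i$. Then $\|E_nBE_n^{-1}\|\le1$, so $\|ZVe^BE_n^{-1}\|\le e$. Consequently, for $O=Ve^B$, the matrix $YO$ lies in the box

$$\{Y':\ |Y'_{ji}|\le3\alpha_i+\beta_j\text{ for all }j,i\}.$$

On $\|B\|\le1$, the exponential map is injective with Jacobian bounded below. So these matrices $O$ have Haar measure at least $c\prod_{k<i\le n}\alpha_i/\alpha_k$. Right multiplication by $O$ preserves volume, so Fubini's theorem gives

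$$\operatorname{vol}\mathcal U\le C\prod_{k<i\le n}\frac{\alpha_k}{\alpha_i}\prod_{j\le p}\prod_{i\le n}\max(\alpha_i,\beta_j)=Cv\Gamma ,$$

where the equality is (3).

(c) We compare $\binom{U_1}0$ with every point of a set of volume at least $cv\Gamma$. Let $D_2$ be the lower $(p-q)\times(p-q)$ block of $D$. Let $\mathcal V$ consist of the matrices

$$V=\begin{pmatrix}Z\\ YZ+D_2N\end{pmatrix},$$

where $Z\in\mathbb R^{q\times n}$ satisfies $4^{-i}\alpha_i\le s_i(Z)\le2\cdot4^{-i}\alpha_i$ for $i\le n$, and the rows of $Y$ and $N$ have norm at most $1$.

The Jacobian of the singular value decomposition is proportional to $\prod_{i<k}(s_i^2-s_k^2)\prod_is_i^{q-n}$. So these matrices $Z$ have volume at least $c\prod_i\alpha_i^{n+q-2i+1}$. Given $Z$, row $j>q$ ranges over the sum of an ellipsoid with semi-axes $s_i(Z)$ and a ball of radius $\beta_j$. That set has volume at least $c\prod_i\max(\alpha_i,\beta_j)$. By (3), $\operatorname{vol}\mathcal V\ge cv\Gamma$.

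Fix $V\in\mathcal V$. Comparing singular value decompositions gives $Z=OU_1B$, with $O\in O(q)$ and $\|B\|\le L$. Hence

$$V=g\binom{U_1}0B+D\binom0N,\qquad g=\begin{pmatrix}O&0\\YO&I\end{pmatrix}.$$

Here $|\det g|=1$, and both $g$ and $D^{-1}gD$ have norm at most $C$. So $M\in\mathcal M$ implies $V\in CL^2\,\mathcal T(gM)$. The map $M\mapsto gM$ preserves Lebesgue measure, and therefore

$$\operatorname{vol}\mathcal M\le\operatorname{vol}\{M':\ \|M'\|\le CL,\ V\in CL^2\,\mathcal T(M')\}.$$

Integrating over $V\in\mathcal V$ and using (a) gives $\operatorname{vol}\mathcal M\cdot\operatorname{vol}\mathcal V\le CL^Cv$. ∎

### A.3 Proofs of the lemmas in the main text

**Proof of Lemma 3.5.** Let $\ell=\lfloor s_+d\rfloor$. Condition on $\mathcal G$ and on the true layers above $\ell$. The conditional density of $X$ is

$$f=\frac1{|\mathcal G^{(0)}|\,m^\ell}\sum_{b\text{ of level}\le\ell}\mathcal L_b .$$

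If some regular hypothesis has these layers above $\ell$, take the first one in a fixed order, and let $R'_k$ be its frames. Define

$$\mathcal X=R'_d\,e^{(d-\ell)\Lambda}K_d^4\,\mathcal U .$$

Otherwise let $\mathcal X$ be empty. This set is determined by the conditioning.

Suppose $a$ is regular, with frames $R_k$. Apply (1) with the frames $R'_k$. The right side equals $MEG+DN$, where

$$M=R_\ell'^{-1}R_\ell,\qquad G=E^{-1}R_\ell^{-1}Z_\ell .$$

We have $\|M\|\le K_d^2$. By Lemma A.2 and the bound following (1), $\|G\|,\|N\|\le K_d^2$ with probability $1-o(1)$. In that case $X\in\mathcal X$.

By Lemma A.3(b) and (2),

$$\operatorname{vol}\mathcal X\le CK_d^C\exp\big(nd\operatorname{tr}\Lambda^++dF_n(\ell/d)\big).$$

The event that $X\in\mathcal X$ and $f(X)\le1/(K_d\operatorname{vol}\mathcal X)$ has probability at most $1/K_d$. Lemma A.2 also gives $\mathcal L_a\le CK_d^Ce^{-nd\operatorname{tr}\Lambda^+}$. So, with probability at least $P(a\text{ is regular})-o(1)$,

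$$\Theta\ge m^\ell f(X)/\mathcal L_a\ge cK_d^{-C}e^{d\Phi_n(\ell/d)} .$$

Choose $\epsilon$ with $C\epsilon<\eta$. Then let $d\to\infty$, and finally $K\to\infty$. ∎

**Proof of Lemma 3.6.** If $q=0$ or $\ell=0$, both bounds follow from $\mathbb E[\mathcal L_b/\mathcal L_a]=1$. So assume $q,\ell\ge1$.

Let $\bar X$ be the first $\bar n$ columns of $X$. We use the sets $\mathcal T(M)$ with $\bar n$ columns, which does not change $\Gamma$. If $a$ is regular with frames $R_k$, put $Y=e^{-d\Lambda^+}R_d^{-1}\bar X$. Let $\mathcal E$ be the event that $a$ is regular and the following hold:

- $\|Y\|\le KK_d$;
- the top $\bar n\times\bar n$ block of $Y$ has least singular value at least $K^{-2}$;
- $\|\Sigma_d^{-1/2}(\bar X-\mu_d\mathbf 1^\top)\|_F^2\le2\log K$.

By Lemmas A.1 and A.2 and by (F2), $P(\mathcal E)\to1$ as $K\to\infty$, uniformly in $d$ and $n$.

Put $U=e^{-(d-\ell)\Lambda}R_d^{-1}\bar X$. Row $j$ of $U$ is $\alpha_jY_j$ for $j\le q$, and $e^{(d-\ell)|\lambda_j|}Y_j$ for $j>q$. So on $\mathcal E$, by (F1),

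$$U=\binom{U_1}0+DN',\qquad \|N'\|\le CK_\ell^2,\qquad s_i(U_1)\ge\alpha_iK^{-2}. \tag{4}$$

Fix a hypothesis $b$ of level $\ell$, and consider the event that both $a$ and $b$ are regular. Choose frames $R'_0,\dots,R'_{\ell-1}$ for the first $\ell-1$ layers of $b$, as a function of those layers alone. Define

$$M=R_\ell^{-1}A_{\ell,b_\ell}R'_{\ell-1},\qquad T_b=\{U\in K_\ell^2\,\mathcal T(M)\}.$$

Regularity of $b$ gives $\|A_{\ell,b_\ell}\|\le CK_\ell^2$, and hence $\|M\|\le CK_\ell^4$.

*The event $T_b$ is likely under $b$.* If the data come from $b$, then (1) gives $U=MEG+DN$, with $G=E^{-1}R_{\ell-1}'^{-1}Z_{\ell-1}$. The entries of $G$ and $N$ are Gaussian, with means and standard deviations of size at most $CK_\ell$. By a change of measure and (2),

$$\mathbb E\big[1_{T_b^c}\,\mathcal L_b/\mathcal L_a\ \big|\ a,\mathcal G\big]=P_b(T_b^c)\le Ce^{-cK_\ell^2}\le C_\epsilon/\Gamma. \tag{5}$$

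*The event $T_b$ is unlikely under $a$.* Condition on $a$, on $X$, and on every dictionary matrix except $A_{\ell,b_\ell}$. This fixes $\mathcal E$, $U$, $R_\ell$ and $R'_{\ell-1}$. Since $b_\ell\ne a_\ell$, Restriction A2 shows that $M$ has conditional density at most $CK_\ell^C$. By (4) and Lemma A.3(c) with $L=CK_\ell^4$,

$$P(\mathcal E,\ b\text{ is regular},\ T_b)\le CK_\ell^C/\Gamma. \tag{6}$$

There are at most $Cm^\ell$ hypotheses of level $\ell$. Summing over the regular ones, we have

$$\min(1,\Theta_\ell)\le\sum_b\big(1_{T_b}+1_{T_b^c}\,\mathcal L_b/\mathcal L_a\big).$$

So the first bound follows from (2), (5) and (6).

For the second bound, note that $\mathcal E$ and $T_b$ involve only the first $\bar n$ samples. Integrating out the other samples replaces $\mathcal L_b/\mathcal L_a$ by the likelihood ratio of $\bar X$. On $\mathcal E$, for regular $b$, that ratio is at most

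$$K\big(\det\Sigma_d^a/\det\Sigma_d^b\big)^{\bar n/2}\le CK_d^C,$$

by Lemma A.2. Now apply (2), (5) and (6) again. ∎

**Proof of Lemma 3.7.** Write $X=(V,X')$, where $V$ is $p\times p$, and put $H=\Sigma_d^{-1/2}V$. Given $a$, $\mathcal G$ and $V$, the columns of $V^{-1}X'$ are i.i.d. Gaussian with mean and covariance

$$\big(H^{-1}\Sigma_d^{-1/2}\mu_d,\ \ H^{-1}H^{-\top}\big).$$

The matrix $H$ is standard Gaussian plus a bounded shift. By (F2), with probability at least $1-\delta/3$ these parameters lie in a fixed compact set of nondegenerate Gaussian parameters. This set has an $n^{-1/2}$-net with at most $C_\delta n^{p(p+3)/4}$ points. Let $Q$ be the uniform mixture of the corresponding product densities.

Let $f$ be the true conditional density of $V^{-1}X'$, and let $f_0$ be the density of the nearest net point. Then $\mathbb{KL}(f\|f_0)\le C_\delta$, so $\mathbb E(\log(f/f_0))^+\le C_\delta+1$. By Markov's inequality, outside a further event of probability $\delta/3$,

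$$f\le C_\delta f_0\le C_\delta n^{p(p+3)/4}Q .$$

Finally, let $\bar f$ be the density of $V^{-1}X'$ given only $V$ and $\mathcal G$. Since $\mathbb E[Q/\bar f]\le1$, we have $Q\le3\bar f/\delta$ with probability at least $1-\delta/3$. Bayes' rule gives $\pi(a\mid S)/\pi(a\mid S_p)=f/\bar f$, which completes the proof. ∎

### A.4 Proofs of the main theorems

Let $\hat a$ be drawn from the posterior. Given $(S,\mathcal G)$, the hypotheses $a$ and $\hat a$ are i.i.d. In particular, $\hat a$ is regular with the same probability as $a$. Given $(a,S,\mathcal G)$, the probability that $\hat a$ is regular and has level $\ell$ is

$$\Theta_\ell/\Theta\le\min(1,\Theta_\ell). \tag{7}$$

**Proof of Theorem 3.1.** We first have $\log\Theta\ge\phi_nd-o(d)$ in probability. For fixed $n$, this is Lemma 3.5. For growing $n$, combine Lemma 3.5 for $p$ samples with Lemma 3.7.

Fix $\eta>0$ and $\delta\in(0,1/2)$. Choose $\epsilon$ small and then $K$ large. By Lemma 3.6, Lemma A.1 and Markov's inequality, with probability at least $1-\delta-o(1)$,

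$$\Theta_\ell\le e^{d\Phi_n(\ell/d)+\eta d}\ \text{ for all }\ell,\qquad \sum_\ell\Theta_\ell\ge(1-\delta)\Theta. \tag{8}$$

It follows that $d^{-1}\log\Theta\to\phi_n$ in probability. Since $\Theta\ge1$ and $\mathbb E\Theta=|\mathcal G|$, the variables $d^{-1}\log\Theta$ are uniformly integrable. Therefore

$$\mathbb I(a;S\mid\mathcal G)=\log|\mathcal G|-\mathbb E\log\Theta=(h-\phi_n)d+o(d).$$

By (7), (8) and the lower bound on $\Theta$, the levels with $\Phi_n(\ell/d)\le\phi_n-3\eta$ have total probability at most $2\delta+o(1)$. So the level of $\hat a$, divided by $d$, concentrates on $[s_-,s_+]$. For $s>s_+$, the decoder $\hat a$ therefore succeeds with probability tending to $1$.

Now let $s<s_-$, and let $\pi_s$ be the posterior of the layers $k>sd$. The best success probability is $\mathbb E\max_u\pi_s(u)$, and

$$\big(\mathbb E\max_u\pi_s(u)\big)^2\le\mathbb E\sum_u\pi_s(u)^2=P(\hat a\text{ has level}\le sd)\to0. \qquad ∎$$

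**Proof of Theorem 3.3.** By (7) and Lemma 3.6,

$$P(\hat a\text{ has level}>\ell_0)\le P(\mathcal E^c)+P(a\text{ is not regular})+C_\epsilon K^C\sum_{\ell>\ell_0}e^{(C\epsilon+h-\kappa_n)\ell}. \tag{9}$$

Choose $\epsilon$ with $C\epsilon<\kappa_n-h$, then $K$, and then $\ell_0$. None of these choices depends on $d$. ∎

**Proof of Theorem 3.2(a).** Choose $\ell_0$ so that (9) is at most $\delta/2$ for all $d$ and all $n\ge p$. It remains to exclude the hypotheses $b\ne a$ of level $\ell\le\ell_0$. Their number is bounded independently of $d$.

Take $R_0$ from Lemma A.1, and let $\Pi$ project onto the first $q$ coordinates. For a single sample, consider the statistic

$$u=\Pi R_0^{-1}P_d^{-1}(yx),$$

where $P_k$ refers to the true layers. Under either $a$ or $b$, it is distributed as the image of a column of $Z_\ell$ under $J=\Pi R_0^{-1}P_\ell^{-1}$, plus the independent noise

$$\sum_{k=\ell+1}^d\Pi e^{-k\Lambda}R_k^{-1}\xi_k .$$

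The noise has the same law under both hypotheses, and its covariance converges as $d\to\infty$. The differences between the two means and between the two covariances of $u$ do not depend on $d$. We claim that almost surely one of these differences is nonzero.

If $\ell\ge1$, the covariance difference is $J(\Sigma_\ell^b-\Sigma_\ell^a)J^\top$. This is a nonconstant polynomial in $A_{\ell,b_\ell}$, which has a density given the other matrices involved. So it is almost surely nonzero.

If $\ell=0$, the mean difference is $\Pi R_0^{-1}(b_0-a_0)$. It vanishes only if $P_k(b_0-a_0)\to0$. The vectors $w$ with $W_k\cdots W_2w\to0$ form a proper subspace that is independent of $W_1$. Since $W_1(b_0-a_0)$ has a density, it almost surely avoids this subspace. This proves the claim.

Hence the Hellinger affinity between the two laws of $u$ is at most a random variable $\rho_b<1$ that does not depend on $d$. By data processing and independence of the samples,

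$$P(\hat a=b)\le\mathbb E\sqrt{\mathcal L_b/\mathcal L_a}\le\mathbb E\rho_b^{\,n}.$$

This tends to $0$ as $n\to\infty$, uniformly in $d$. ∎

**Proof of Theorem 3.2(b).** Let $p\le n\le e^{\theta d}$, with $\theta<4\phi_p/(p(p+3))$. By Lemmas 3.5 and 3.7, $\pi(a\mid S)\to0$ in probability. For every $\eta>0$, any decoder succeeds with probability at most $\eta+P(\pi(a\mid S)>\eta)$. This proves the lower bound without using A2.

For the upper bound, the law of large numbers gives, with probability $1-o(1)$,

$$\sum_{k\le d}\sum_{j\le m}\big(\log^+\|A_{k,j}\|+\log^+\|A_{k,j}^{-1}\|\big)\le Cd .$$

On this event, all products of consecutive layers and their inverses have norm at most $e^{Cd}$.

Let $b$ have level $\ell\ge1$. The entry $(\Sigma_\ell^b-\Sigma_\ell^a)_{11}$ is a quadratic in the $(1,1)$ entry of $A_{\ell,b_\ell}$, with leading coefficient at least $1$. By A2, the probability that the event above holds and this quadratic is at most $\eta$ in absolute value is at most $e^{Cd}\sqrt\eta$.

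Take $\eta=e^{-C'd}$ with $C'$ large, and use a union bound over $b$. With probability $1-o(1)$, every such $b$ then satisfies $\|\Sigma_d^b-\Sigma_d^a\|\ge e^{-C''d}$. Every $b\neq a$ of level $0$ satisfies $|\mu_d^b-\mu_d^a|\ge e^{-C''d}$. By Chebyshev's inequality, $e^{O(d)}$ samples suffice for the hypothesis nearest to the empirical mean and covariance to equal $a$ with probability $1-o(1)$. ∎

### A.5 Proof of Theorem 3.4

Number the layers from the data end, with $\omega_k=a_{d+1-k}$. Extend $\omega$ to an infinite i.i.d. sequence, and put $Q_k=A_{\omega_1}\cdots A_{\omega_k}$. After renumbering the noise,

$$X=Q_dw_0\mathbf 1^\top+\sum_{k=0}^dQ_k\Xi_k .$$

Apply the proof of Lemma A.1 to the transposes, using an orthonormal basis adapted to the Oseledets filtration. This gives

$$Q_k=Oe^{k\Lambda}T_k,\qquad \log\|T_k^{\pm1}\|=o(k).$$

The orthogonal matrix $O$ is determined, up to the signs of its columns $o_j$, by the flag $\mathcal F$ that these columns span. This flag has law $\nu$. It satisfies $\mathcal F=Q_k\mathcal F^{(k)}$, where $\mathcal F^{(k)}$ is the flag of the sequence shifted by $k$.

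Hence $\mathbb I(\omega_1;\mathcal F)=h_F$, and the chain rule gives $\mathbb I(a;\mathcal F)=dh_F$. Put

$$Y=e^{-d\Lambda}O^\top X=T_dw_0\mathbf 1^\top+\sum_{k=0}^de^{-(d-k)\Lambda}T_k\Xi_k. \tag{10}$$

**Upper bound.** First take $n=p$. The event that $\|T_k^{\pm1}\|\le e^{\epsilon d}$ for all $k\le d$ is determined by $(a,\mathcal F)$, and it has probability $1-o(1)$.

On this event, given $(a,\mathcal F)$, the matrix $Y$ is Gaussian. Its second moments are at most $Ce^{2\epsilon d}$, and its covariance is $\succeq e^{-2\epsilon d}I$. The Gaussian maximum entropy bound therefore gives

$$\mathbb I(a;X\mid\mathcal F)\le C\epsilon d+C+o(1)\log|\mathcal G| .$$

Since $\epsilon$ is arbitrary,

$$\mathbb I(a;X)\le\mathbb I(a;\mathcal F)+\mathbb I(a;X\mid\mathcal F)\le dh_F+o(d).$$

Lemma 3.7 and the uniform integrability of $d^{-1}\log\Theta$ extend this bound to $p\le n\le e^{o(d)}$. The case $n=p-1$ follows by monotonicity.

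**Lower bound.** It suffices to take $n=p-1$. By the chain rule for the entropy $\mathbb H$,

$$\mathbb H(\omega_1,\dots,\omega_d\mid X)\le\sum_{k=0}^{d-1}\mathbb H(\omega_{k+1}\mid Q_k^{-1}X). \tag{11}$$

The matrix $Q_k^{-1}X$ is the output of the subnetwork of depth $t=d-k$, plus the independent noise

$$\Delta_k=\sum_{j<k}Q_k^{-1}Q_j\Xi_j .$$

In law, $\Delta_k$ is a partial sum of the series $\sum_{i\ge1}P_i^{-1}\Xi_i$. This series converges almost surely because $\lambda_p>0$. So the $\Delta_k$ form a tight family.

Apply (10) to the subnetwork, whose flag $\mathcal F^{(k)}$ is spanned by the columns $o'_j$ of an orthogonal matrix $O'$. This gives $Q_k^{-1}X=O'e^{t\Lambda}Y'$. Here $\|Y'\|\le e^{o(t)}$, and by (F2) the top square block of $Y'$ has least singular value at least $e^{-o(t)}$. Both bounds hold in probability, uniformly in $k$.

By (F1), $s_i(Q_k^{-1}X)\ge e^{t\lambda_i-o(t)}$ for $i<p$. So the $i$-th left singular vector $u_i$ of $Q_k^{-1}X$ satisfies

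$$|\langle u_i,o'_j\rangle|\le e^{t(\lambda_j-\lambda_i)+o(t)}\to0\qquad(j>i).$$

Thus the distance between the left singular flag of $Q_k^{-1}X$ and $\mathcal F^{(k)}$ tends to $0$ in probability as $t\to\infty$, uniformly in $k$.

Mutual information is lower semicontinuous under convergence in law. So each term of (11) is at most $h-h_F+o(1)$ as $d-k\to\infty$. Summing over $k$ gives $\mathbb I(a;X)\ge dh_F-o(d)$. ∎
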